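# Identification of Partially Linear Structure in Additive Models Without Smoothness

Claude

*Autonomous unpublished manuscript*

**Summary.** Existing guarantees for classifying the components of an additive model as zero, linear or nonlinear assume that the components are smooth. We show that smoothness is unnecessary when the errors are independent of the covariates. For a fixed number of covariates, one procedure almost surely finds the true structure in all large samples, for measurable components and an unknown error law with finite variance. It needs local upper and lower bounds on the design density, and $E\exp(|m(X)|^\alpha)<\infty$ for some $\alpha>1$, where $m$ is the regression function. No consistent procedure exists if $\alpha=1$ is allowed, or if the errors only have conditional mean zero. Under bounds on $m$, on the error variance and on a design density ratio, a Hölder continuous component can be classified uniformly at separation $\log\log n/\log n$. The other components may be arbitrarily rough, and their covariates need not be observed. This rate is minimax, also for estimating a slope.

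**Key words:** Conditional independence; Deconvolution; Discernibility; Minimax rate; Partially linear additive model.

## 1. Introduction

An additive model is easier to interpret and to estimate once we know which components vanish and which are linear. Lian, Chen, and Yang (2012) recovered this structure from data with a doubly penalized spline estimator, motivated by the prediction of gene expression from motif scores. Related methods are due to Zhang, Cheng, and Liu (2011), Huang, Wei, and Ma (2012), and Lian, Liang, and Ruppert (2015). All their consistency results assume smoothness. Lian et al. (2012), for example, require a Lipschitz order above $1/2$ and choose tuning parameters accordingly.

There are good reasons to expect that such an assumption is unavoidable. To judge one component we must remove the others, and the unlearned part of a rough component can imitate an effect of any covariate correlated with its own. Ritov and Bickel (1990) showed that, without smoothness, the slope in a partially linear model cannot be estimated at any polynomial rate. Shah and Peters (2020) proved that a conditional independence test that is valid for all continuous distributions has no power. Boeken et al. (2026) showed that even pointwise consistent testing of conditional independence fails in general. Recent sharp bounds for partially linear models with black-box learners (Gu et al., 2026; Hu and Simchi-Levi, 2026) vanish only when nuisance functions can be approximated.

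In this article we show that the expectation is wrong in the model that this literature uses. If the errors are independent of the covariates, the structure can be identified consistently with no smoothness at all, under a positivity condition on the design and a tail condition that every bounded regression function satisfies. Independence cannot be weakened to a conditional mean restriction, and the tail exponent is sharp. For bounded models with a bounded design density ratio, we also find the minimax rate. The same idea gives a valid and consistent conditional independence test for bounded nonadditive regression functions, under the same ratio bound and independent errors.

The method never estimates the other components. A true effect of a covariate moves the support of the signal, whereas confounding only reweights it. Independent errors blur the support, but they cancel from ratios of characteristic functions. Reading an effect from the extremes is known as identification at infinity (Chamberlain, 1986; D'Haultfœuille and Maurel, 2013). Analytic continuation of characteristic functions from a neighbourhood of zero comes from deconvolution (Meister, 2007; Gassiat, Le Corff, and Lehéricy, 2022).

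Section 2 describes the procedure and states its properties. Section 3 gives two illustrations, and Section 4 discusses limitations and the closest earlier work. All proofs are in the Appendix.

## 2. Methodology

### 2.1 Identification from Exponential Moments

We observe $n$ independent copies of $(X,Y)$, where $X\in[0,1]^p$ and

$$Y=m(X)+\epsilon,\qquad m(X)=\mu+\sum_{j=1}^p f_j(X_j),\qquad Ef_j(X_j)=0. \tag{1}$$

A component is *zero* if it vanishes almost everywhere, *linear* if it is almost everywhere affine but not zero, and *nonlinear* otherwise.

To study one component, we collect the others in a single variable $W$ and drop the index $j$:

$$Y=f(X)+W+\epsilon,\qquad X\in[0,1],\qquad \epsilon\text{ independent of }(X,W). \tag{2}$$

We treat $W$ as unobserved. We say that *overlap* holds with constant $\Lambda\ge1$ if $X$ has a conditional density given $W$ with

$$p(x\mid w)\le\Lambda\,p(x'\mid w)\quad\text{for all }x,x',w. \tag{3}$$

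Then $1/\Lambda\le p(x\mid w)\le\Lambda$. In model (1), condition (3) holds whenever the density of $X_j$ given the other covariates satisfies the same inequality.

Suppose for a moment that all exponential moments exist. Then

$$\frac{E(e^{TY}\mid X=x)}{E(e^{TY}\mid X=x')}=e^{T\{f(x)-f(x')\}}\,\frac{E(e^{TW}\mid X=x)}{E(e^{TW}\mid X=x')}. \tag{4}$$

The error law has cancelled, and by (3) the last ratio lies between $\Lambda^{-2}$ and $\Lambda^2$ for every $T$. So the left side determines $f(x)-f(x')$ to within $2\log\Lambda/T$.

The errors need not have exponential moments. We therefore use the analogue of (4) at imaginary $T$ near zero, where it involves only characteristic functions.

### 2.2 A Confidence Set for the Slope

For a finite measure $B$, write $L_B(z)=\int e^{zw}B(dw)$. Fix $M>0$, $\Lambda\ge1$, and a weakly compact set $\mathcal B$ of probability measures with everywhere finite moment generating functions. For a dyadic interval $I$, let

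$$\psi_n(I,b,t)=\frac1n\sum_{i=1}^n e^{\mathrm it(Y_i-bX_i)}1\{X_i\in I\}.$$

Let $\mathcal T_n=\{0,1/n,\dots,1\}$ and define

$$\Delta_n(b)=\max_{I,J}\ \inf_{B\in\mathcal B,\ 0\le B'\le\Lambda B}\ \max_{t\in\mathcal T_n}\big|\psi_n(I,b,t)L_{B'}(\mathrm it)-\psi_n(J,b,t)L_B(\mathrm it)\big|. \tag{5}$$

The first maximum runs over ordered pairs of dyadic intervals with $|I|=|J|\ge n^{-1/4}$. The statistic is small when reweighting a hidden variable explains the dependence of $Y-bX$ on $X$. For the sets $\mathcal B$ used below, the inner minimization is convex. Put

$$\mathcal C_n=\{b\in[-M,M]:\Delta_n(b)\le(1+\Lambda)n^{-1/3}\}.$$

We call $f$ zero if $0\in\mathcal C_n$, nonlinear if $\mathcal C_n$ is empty, and linear otherwise.

### 2.3 Tuning Parameter Selection

Bounds on the regression function and the design are usually unknown, and overlap may hold only locally. We learn both by an enumeration of the kind used by Cover (1973) and Dembo and Peres (1994).

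A *certificate* consists of an integer $r\ge2$ and, for each $j$, a finite list of boxes in $[0,1]^p$ with rational corners and positive volume. The $j$th sides of these boxes must cover $[0,1]$, and consecutive sides must overlap in an interval of positive length. The certificate is *valid* if the design density lies in $[1/r,r]$ almost everywhere on each of its boxes and

$$E\exp(|m(X)|^{1+1/r})\le r.$$

The Appendix expresses validity as a list of inequalities $Ev_l(X,Y)\le0$, $l\ge1$, with known functions satisfying $|v_l|\le a_l(1+|Y|)$. The certificate *passes* if

$$\frac1n\sum_{i=1}^nv_l(X_i,Y_i)\le l\,a_l\,n^{-1/3}\quad\text{for all }l\le n.$$

Enumerate the certificates, and select the first that passes among the first $n$. If none passes, return arbitrary labels.

For each box $U$ listed for covariate $j$, keep the observations in $U$ and rescale $X_j$ to $[0,1]$. Apply Section 2.2 to this subsample with

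$$\Lambda=r^2,\qquad \mathcal B=\Big\{B:\int\exp(|w|^{1+1/(2r)})\,B(dw)\le M\Big\},$$

where $M=M(r,U)$ is given in the Appendix. Declare $f_j$ zero if every box says zero, nonlinear if some box says nonlinear, and linear otherwise.

### 2.4 Asymptotic Results

We use the following conditions for model (1).

**(C1)** $X$ has a density. For each $j$ and each $x\in[0,1]$, this density is bounded away from zero and infinity on some box of positive volume whose $j$th side is a neighbourhood of $x$ in $[0,1]$.

**(C2)** The error is independent of $X$, with mean zero and finite variance.

**(C3)** $E\exp(|m(X)|^\alpha)<\infty$ for some $\alpha>1$.

Condition (C1) holds if the density is bounded away from zero and infinity. It also holds if the density is continuous on $[0,1]^p$ and its marginals are bounded below, which is assumption (A1) of Lian et al. (2012). Condition (C2) is their (A2). Their smoothness assumption (A4) makes $m$ bounded and so implies (C3).

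**Theorem 1.** *Let $p$ be fixed and assume (C1)–(C3). Almost surely, for all sufficiently large $n$, the procedure of Section 2.3 labels every component correctly.*

The procedure uses none of the constants in the conditions. The next theorem shows that (C2) cannot be weakened to a conditional mean restriction, and that (C3) cannot be weakened to $\alpha=1$. Let $\mathcal D$ be the set of continuous densities on $[0,1]^2$ with values in $[1/2,2]$.

**Theorem 2.** *Let $p=2$, and consider any sequence of decision rules.*

*(a) Suppose that the rules detect a nonlinear $f_1$, with probability tending to one, in every model with design density in $\mathcal D$, continuous components, $E(\epsilon\mid X)=0$ and $E(\epsilon^2\mid X)\le2$. Then there is a model with design density in $\mathcal D$, independent $N(0,1)$ errors, $f_1=0$ and continuous $f_2$, in which*

$$\limsup_{n\to\infty}P(f_1\text{ is declared nonlinear})=1.$$

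*(b) Suppose that the rules have this detection property only when the errors are also independent of $X$. Then the same conclusion holds, with continuity of $f_2$ replaced by $E\exp\{t|f_2(X_2)|\}<\infty$ for all $t$.*

We now turn to uniform guarantees. Write $\delta_n=\log\log n/\log n$ and $\operatorname{osc}(g)=\sup g-\inf g$, and let $\omega_f$ be the modulus of continuity of $f$.

**Theorem 3.** *Assume (2) and (3), with $f(0)=0$, $|f|\le M$, $|W|\le M$, $E\epsilon=0$ and $E\epsilon^2\le\sigma^2$. Compute $\mathcal C_n$ with these $M$ and $\Lambda$, and with $\mathcal B$ the set of all laws on $[-M,M]$. There is a constant $C=C(M,\Lambda,\sigma)$ such that, for $n\ge C$, the following hold with probability at least $1-C\exp(-n^{1/3}/20)$.*

*(a) If $f(x)=\beta x$, then $\beta\in\mathcal C_n$.*

*(b) Every $b\in\mathcal C_n$ satisfies*

$$\operatorname{osc}\{f(x)-bx\}\le C\delta_n+2\omega_f(2n^{-1/4}).$$

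Thus false declarations of an effect, or of nonlinearity, are controlled uniformly. Over any Hölder ball, $f$ is declared nonlinear once its uniform distance from the affine functions exceeds a constant multiple of $\delta_n$. If $f$ is linear, any point of $\mathcal C_n$ estimates its slope to order $\delta_n$.

**Remark 1.** In model (1) with $|m|\le M/2$ and overlap, Theorem 3 applies with $f=f_j-f_j(0)$ and $W=m(X)-f(X_j)$. It uses only the pairs $(X_{ij},Y_i)$, and its constants do not depend on $p$. By a union bound, its conclusions hold for all $j$ together with probability tending to one if $\log p=o(n^{1/3})$.

The rate cannot be improved, even with known normal errors and all covariates observed. Let $\mathcal Q(f)$ be the set of models $Y=f(X_1)+g(X_2)+\epsilon$ in which $|g|\le M$, the error is $N(0,\sigma^2)$ and independent of $X$, $X_2$ is uniform, and the density of $X_1$ given $X_2$ satisfies (3).

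**Theorem 4.** *Let $M,\sigma>0$ and $\Lambda>1$. There is $c>0$ such that, for all measurable $f_n$ with $|f_n|\le c\delta_n$ and all tests $\phi_n$,*

$$\liminf_{n\to\infty}\Big\{\sup_{\mathcal Q(0)}E\phi_n+\sup_{\mathcal Q(f_n)}E(1-\phi_n)\Big\}\ge1.$$

Taking $f_n(x)=c\delta_nx^2$ shows that $\delta_n$ is the minimax separation rate for nonlinearity. Taking $f_n(x)=c\delta_nx$ shows that it is the minimax rate for detecting and estimating a slope.

Finally, additivity can be dropped if the other covariates $Z=X_{-j}$ are observed. In $\psi_n$, use $X_{ij}$ as the covariate and insert a factor $1\{Z_i\in A\}$. In (5), also maximize over dyadic cubes $A$ of volume at least $n^{-1/4}$. With $\mathcal B$ as in Theorem 3, call the resulting set $\mathcal C_n'$.

**Theorem 5.** *Let $Y=m(X)+\epsilon$, where $m$ is any measurable function on $[0,1]^p$ with $|m|\le M/2$, and assume (C2). Suppose that $X$ has a density, and that the density of $X_j$ given $Z$ satisfies (3).*

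*(a) If $m(X)=\beta X_j+g(Z)$ almost surely, then $P(\beta\notin\mathcal C_n')\le C\exp(-n^{1/3}/20)$, where $C$ depends only on $M$.*

*(b) Almost surely, for all large $n$, the set $\mathcal C_n'$ is empty if $m$ has no such representation, and it excludes $0$ if $m$ has none with $\beta=0$.*

In this model, rejecting when $0\notin\mathcal C_n'$ therefore tests whether $Y$ is independent of $X_j$ given $Z$. The test has uniformly vanishing level and is consistent against every alternative in the model.

## 3. Examples

### 3.1 An Unobserved Confounder

In (2), let $W=\pm1$ with equal probabilities and let $p(x\mid w)=1+w(x-1/2)$, so that $\Lambda=3$. Then

$$E(Y\mid X=x)=f(x)+x-1/2.$$

Marginal regression finds a slope of one when $f=0$, and finds nothing when $f(x)=-x$. In contrast,

$$E(e^{TW}\mid X=x)=\cosh T+(x-1/2)\sinh T$$

varies with $x$ by a factor of at most three, whatever the value of $T$. The procedure labels both cases correctly in large samples without seeing $W$. It does so also for Student errors with three degrees of freedom, for which the exponential moments in (4) are infinite.

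### 3.2 Motif Regression

A motif may act through a threshold, which gives a discontinuous component, and a list of candidate motifs may omit relevant ones. Theorem 1 allows the first complication. Theorem 3 allows the second, if the omitted motifs have a bounded total effect that adds to that of the motif under study and satisfies (3).

Independence of the errors is a real restriction here. The data of Lian et al. (2012) were sampled according to binding strength, which generally destroys it. We therefore make no claim about those data.

## 4. Conclusion

Smoothness governs how quickly the structure of an additive model can be learned. Under (C1)–(C3), it has no bearing on whether the structure can be learned at all. The logarithmic rate in Theorem 4 shows the cost of doing without it, so our procedure is not a practical competitor to penalized splines on smooth problems.

We have not shown that (C1) is the weakest possible design condition. Condition (3) excludes correlated Gaussian copula designs unless the covariates are trimmed. We also do not obtain root-$n$ inference for the slopes, which Theorem 4 rules out uniformly.

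The closest work in technique is Gassiat et al. (2022). They cancel an unknown noise law by cross-multiplying characteristic functions, and obtain powers of $\log\log n/\log n$ in multivariate deconvolution. Their identification rests on independence between coordinates of the noise, while ours rests on (3). That condition resembles the sensitivity model of Rosenbaum (2002), and Rosenbaum (2010) observed that statistics emphasizing extreme responses are less sensitive to hidden bias.

Our lower bounds hide a variable in the fine scale of a covariate, in the spirit of Ritov and Bickel (1990) and Shah and Peters (2020). They match moments by Gauss quadrature, as in Wu and Yang (2020). To our knowledge, consistent structure identification without smoothness, its tail threshold, and its minimax rate are new.

## Appendix

Throughout, $C$ denotes a constant whose value may change. In model (2), let $G$ be the law of $\epsilon$, and write

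$$f_b(x)=f(x)-bx,\qquad \pi_I=P(X\in I),\qquad \mu_I(\cdot)=P\{f_b(X)+W\in\cdot\,,\ X\in I\}.$$

By independence,

$$\psi(I,b,t):=E\psi_n(I,b,t)=L_G(\mathrm it)\,L_{\mu_I}(\mathrm it). \tag{A.1}$$

Let $\mathcal E_n$ be the event that $|\psi_n-\psi|\le n^{-1/3}$ for all intervals in (5), all $t\in\mathcal T_n$ and all $|b|\le M$. Both functions are 1-Lipschitz in $b$. Apply Hoeffding's inequality to the real and imaginary parts, on a grid of values of $b$ with mesh $1/n$. This gives

$$P(\mathcal E_n^c)\le Cn^3e^{-n^{1/3}/16}\le Ce^{-n^{1/3}/20}, \tag{A.2}$$

with $C$ depending only on $M$. By the Borel–Cantelli lemma, $\mathcal E_n$ almost surely occurs for all large $n$.

**Lemma 1.** *Assume (2) and (3).*

*(a) Suppose that $f(x)=\beta x$ almost everywhere with $|\beta|\le M$, and that the law of $W$ given $X\in I$ belongs to $\mathcal B$ for every dyadic $I$. Then $\beta\in\mathcal C_n$ on $\mathcal E_n$.*

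*(b) Suppose that $f(X)+W$ has an everywhere finite moment generating function, and that $\mathcal E_n$ occurs for all large $n$. If $b_n\in\mathcal C_n$ and $b_n\to b$ along a subsequence, then $f_b$ is almost everywhere constant.*

*Proof.* (a) For $b=\beta$, take $B=\mu_I/\pi_I$ and $B'=\mu_J/\pi_I$. By (3), $P(X\in J\mid W)\le\Lambda P(X\in I\mid W)$, so $B'\le\Lambda B$. By (A.1), the expression in (5) vanishes when $\psi_n$ is replaced by $\psi$. On $\mathcal E_n$ this replacement changes it by at most $(1+\Lambda)n^{-1/3}$.

(b) Fix dyadic intervals $I,J$ of equal length. Along the subsequence, there are $B_n\in\mathcal B$ and $B_n'\le\Lambda B_n$ with

$$\max_{t\in\mathcal T_n}\big|\psi(I,b_n,t)L_{B_n'}(\mathrm it)-\psi(J,b_n,t)L_{B_n}(\mathrm it)\big|\le3(1+\Lambda)n^{-1/3}. \tag{A.3}$$

Pass to a further subsequence along which $B_n\to B\in\mathcal B$ and $B_n'\to B'\le\Lambda B$ weakly. Characteristic functions then converge uniformly on $[0,1]$. By (A.1), $L_G(\mathrm it)F(\mathrm it)=0$ for $t\in[0,1]$, where

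$$F=L_{\mu_I}L_{B'}-L_{\mu_J}L_B.$$

The function $F$ is entire, and $L_G(\mathrm it)\ne0$ near zero. Hence $F\equiv0$. For real $T$ we have $L_{B'}(T)\le\Lambda L_B(T)$, and therefore

$$L_{\mu_J}(T)\le\Lambda L_{\mu_I}(T). \tag{A.4}$$

Since $1/\Lambda\le p(x\mid w)\le\Lambda$, the quantity $L_{\mu_I}(T)$ is within a factor $\Lambda$ of $Ee^{TW}\int_Ie^{Tf_b}$. In particular both factors are finite, and (A.4) gives

$$\int_Je^{Tf_b}\le\Lambda^3\int_Ie^{Tf_b}.$$

This holds for all dyadic pairs of equal length. By Lebesgue's differentiation theorem,

$$T\{f_b(x')-f_b(x)\}\le3\log\Lambda$$

for almost every $(x,x')$ and all positive integers $T$. Letting $T\to\infty$ proves the claim. ∎

**Proof of Theorem 1.** *Step 1: a valid certificate exists.* By (C1) and compactness, each coordinate has a finite chain of suitable boxes, which can be taken with rational corners. By (C3), the bounds in the definition of validity then hold for all large $r$.

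*Step 2: validity is a list of moment inequalities.* The density bounds are equivalent to

$$\operatorname{vol}(R)/r\le P(X\in R)\le r\operatorname{vol}(R)$$

for all rational sub-boxes $R$ of the listed boxes. For the tail bound, let $\Psi(y)=\exp(|y|^{1+1/r})$, and let $\Psi^*$ be its convex conjugate. Then

$$E\Psi\{m(X)\}=\sup_v E\big[Yv(X)-\Psi^*\{v(X)\}\big],$$

where $v$ ranges over rational-valued step functions on dyadic cubes. Indeed, Young's inequality bounds the right side by the left. For the converse, approximate $\Psi'(m)1\{|m|\le k\}$ by uniformly bounded step functions and let $k\to\infty$. All these conditions have the form $Ev_l\le0$ with $|v_l|\le a_l(1+|Y|)$ and $a_l>0$.

*Step 3: the selected certificate stabilizes.* Since $EY^2<\infty$, Kolmogorov's maximal inequality gives

$$P\Big[\max_{n\le2^{k+1}}\Big|\sum_{i\le n}\{v_l(X_i,Y_i)-Ev_l\}\Big|>l\,a_l\,2^{2k/3}\Big]\le C\,l^{-2}2^{-k/3}.$$

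This is summable over $k$ and $l$. Hence a valid certificate almost surely passes for all large $n$. An invalid one almost surely fails for all large $n$, by the strong law. So the selected certificate is eventually the first valid one, which is nonrandom.

*Step 4: each box gives the right label.* Fix a box $U$ of this certificate, listed for covariate $j$. The observations falling in $U$ form an infinite sequence of independent, identically distributed variables. After rescaling they satisfy (2) and (3) with $\Lambda=r^2$. Write $E_U$ for their expectation. Since $P(X\in U)\ge\operatorname{vol}(U)/r$,

$$E_U\exp(|m|^{1+1/r})\le M_1:=r^2/\operatorname{vol}(U).$$

Suppose that $f_j$ is affine on the $j$th side of $U$. Then $m=\beta\tilde X+W$ on $U$, where $\tilde X$ is the rescaled covariate and $W$ is a function of the other covariates. By (3),

$$M_1\ge E_U|m|\ge\Lambda^{-1}\inf_w\int_0^1|\beta x+w|\,dx=\frac{|\beta|}{4\Lambda}.$$

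Thus $|\beta|\le M_2:=4\Lambda M_1$. Define the finite constants

$$M_3=\sup_{y\ge0}\{(y+M_2)^{1+1/(2r)}-y^{1+1/r}\},\qquad M(r,U)=\max(M_2,\ \Lambda^2M_1e^{M_3}).$$

Then $E_U\exp(|W|^{1+1/(2r)})\le M_1e^{M_3}$. The law of $W$ given $\tilde X\in I$ has density at most $\Lambda^2$ with respect to the law of $W$, so it belongs to $\mathcal B$. Lemma 1(a) shows that $\beta\in\mathcal C_n$ eventually.

Conversely, Lemma 1(b) and the compactness of $[-M,M]$ show that $\mathcal C_n$ is eventually empty if $f_j$ is not affine on that side. They also show that $\mathcal C_n$ eventually excludes $0$ if $f_j$ is not constant there. So each box eventually gives the correct local label.

A function that is affine on each interval of an overlapping chain is affine on their union, and the same holds for constant functions. A constant component is zero by the centering in (1). ∎

**Proof of Theorem 2.** Centering constants are absorbed in the intercept. Let $u(x)=x^2$. For $0<\tau\le1/25$, define conditional densities

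$$\text{(a)}\quad q(w\mid x)=\frac{1+3u(x)w}{2\tau}1\{|w|\le\tau\},\qquad\text{(b)}\quad q(w\mid x)=\frac1{2\tau}e^{-|w-\tau^2u(x)|/\tau}.$$

In both cases the mean is $\tau^2u(x)$, and

$$q(w\mid x)\le e^{7\tau}q(w\mid x'),\qquad \int e^{|w|/(2\tau)}q(w\mid x)\,dw\le3.$$

We construct models $P_k$ with $f_1=0$. Under $P_k$, $X_2$ is uniform, $X_1$ has a jointly continuous conditional density $p_k(x\mid z)$ given $X_2=z$, and $Y=g_k(X_2)+N$. Here $g_k$ is continuous and $N$ is an independent standard normal variable. Start with $p_1=1$, $g_1=0$, $\tau_1=1/25$ and $n_0=0$. The $\tau_k$ will at least halve at each step, so $7\sum_k\tau_k<\log2$.

*An alternative.* Given $P_k$ and $\tau=\tau_k$, let $Q_k$ have the same design, with

$$Y=g_k(X_2)+W+N,\qquad W\mid X\sim q(\cdot\mid X_1).$$

Its first component, $\tau_k^2u$ up to a constant, is nonlinear. Its error $W-\tau_k^2u(X_1)+N$ has conditional mean zero and conditional variance at most 2. In case (b) this error is independent of $X$. By hypothesis there is $n_k>n_{k-1}$ at which the rule declares $f_1$ nonlinear with $Q_k$-probability at least $1-1/k$.

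*A null model that imitates it.* Let $\bar q(w\mid z)=\int q(w\mid x)p_k(x\mid z)\,dx$. Its quantile function $w(v,z)$ is jointly continuous on $(0,1)\times[0,1]$. For a continuous function $v:[0,1]\to(0,1)$, put

$$W_k(z)=w\{v(z),z\},\qquad g_{k+1}=g_k+W_k,\qquad p_{k+1}(x\mid z)=p_k(x\mid z)\,\frac{q\{W_k(z)\mid x\}}{\bar q\{W_k(z)\mid z\}}.$$

These functions are continuous, and $e^{-7\tau_k}\le p_{k+1}/p_k\le e^{7\tau_k}$.

Choose $v$ at random as follows. Divide $[0,1]$ into $R\ge2kn_k^2$ equal cells. On the central fraction $1-1/R$ of each cell, let $v$ equal an independent uniform variable. Interpolate linearly between cells, and extend $v$ as a constant at the two ends.

With probability at least $1-1/k$, the $n_k$ values of $X_2$ fall in the central parts of distinct cells. Given such values, the $v(X_{i2})$ are independent and uniform. By Bayes' formula, the remaining data then have exactly their conditional law under $Q_k$. Averaged over $v$, the probability that the rule does not declare $f_1$ nonlinear is therefore at most $2/k$.

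Each $W_k(z)$ lies between two variables with law $\bar q(\cdot\mid z)$, so $E\int e^{|W_k|/(2\tau_k)}\le6$. By Markov's inequality we can fix $v$ such that

$$P_{k+1}(\text{declared nonlinear at }n_k)\ge1-4/k,\qquad\int_0^1e^{|W_k(z)|/(2\tau_k)}\,dz\le24. \tag{A.5}$$

Set $\tau_{k+1}=\min\{\tau_k/2,\ 1/(kn_k)\}$ and continue.

*The limit.* The densities $p_k$ all lie in $\mathcal D$ and converge uniformly to a member of $\mathcal D$. In case (a), $g=\sum_kW_k$ converges uniformly and is continuous.

In case (b), the series converges in $L^1$, because (A.5) and Jensen's inequality give $\int|W_k|\le7\tau_k$. Given $t>0$, choose $k$ with $2t\sum_{l\ge k}\tau_l\le1$. Convexity and (A.5) give

$$\int\exp\Big(t\sum_{l\ge k}|W_l|\Big)\le24.$$

The first $k-1$ terms of the series are bounded, so $g$ has all exponential moments.

Let $P_\infty$ be the limiting model. The total variation distance between $P_k$ and $P_{k+1}$ is at most $C\tau_k$, by the bounds on $p_{k+1}/p_k$ and $\int|W_k|$. The laws of $n_k$ observations from $P_{k+1}$ and $P_\infty$ are thus within $Cn_k\tau_{k+1}\le C/k$ of each other. Together with (A.5), this proves the theorem. ∎

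For Theorem 3 we need a quantitative form of the analytic continuation.

**Lemma 2.** *Let $\nu$ be a signed measure on $[-A,A]$ with total variation $V$. Let $D\ge1$ be an integer, $0<h\le1/(2e^2A)$ and $T=D/(2e^2A)$. If $|L_\nu(\mathrm ikh)|\le\eta$ for $k=0,\dots,D$, then*

$$|L_\nu(T)|\le e\eta\{2(T/h+D)\}^D+Ve^{-D}.$$

*Proof.* Put $s=T/(\mathrm ih)$ and $y=e^{\mathrm ihw}-1$, so that $|y|\le hA<1$. Uniformly for $|w|\le A$,

$$e^{Tw}=(1+y)^s=\sum_{k\ge0}\binom sky^k,\qquad\Big|\binom sk\Big|\le\frac{(T/h+k)^k}{k!}.$$

For $k\le D$, expanding $y^k$ gives $|\int y^kd\nu|\le2^k\eta$. These terms yield the first part of the bound. For $k>D$, use $|\int y^kd\nu|\le V(hA)^k$ and $k!\ge(k/e)^k$. The $k$th term is then at most

$$V\{eA(T/k+h)\}^k\le Ve^{-k},$$

and summing gives the second part. ∎

**Proof of Theorem 3.** We work on $\mathcal E_n$ and use (A.2). Part (a) is Lemma 1(a).

For (b), let $b\in\mathcal C_n$, and let $I,J$ be any pair in (5). As in (A.3), there are $B\in\mathcal B$ and $B'\le\Lambda B$ for which the population discrepancy is at most $3(1+\Lambda)n^{-1/3}$. The signed measure

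$$\nu=\mu_I*B'-\mu_J*B$$

is supported on $[-A,A]$ with $A=4M$. Its total variation is at most $2\Lambda\pi_I$.

Let $t_0=\min(1,1/\sigma)$. For $0\le t\le t_0$ we have $|L_G(\mathrm it)|\ge1-\sigma^2t^2/2\ge1/2$. By (A.1),

$$|L_\nu(\mathrm it)|\le6(1+\Lambda)n^{-1/3}\quad\text{for }t\in\mathcal T_n\cap[0,t_0].$$

Apply Lemma 2 with $D=\lfloor1/(30\delta_n)\rfloor$ and $h=\lfloor nt_0/D\rfloor/n$. For large $n$ its conditions hold, and $T/h\le CD^2$. Therefore

$$\{2(T/h+D)\}^D\le n^{1/15+o(1)},\qquad |L_\nu(T)|\le n^{-4/15+o(1)}+2\Lambda\pi_Ie^{-D}.$$

Now $\pi_I\ge n^{-1/4}/\Lambda$ and $e^{-AT}=e^{-D/(2e^2)}=n^{-o(1)}$. Hence, for $n$ beyond a constant depending only on $(M,\Lambda,\sigma)$,

$$|L_\nu(T)|\le\pi_Ie^{-AT}\le L_{\mu_I}(T)L_B(T).$$

Since $L_{B'}(T)\le\Lambda L_B(T)$, it follows that

$$L_{\mu_J}(T)\le(\Lambda+1)L_{\mu_I}(T).$$

On the other hand, (3) gives

$$L_{\mu_J}(T)\ge\Lambda^{-1}e^{T\inf_Jf_b}E(e^{TW};X\in I),\qquad L_{\mu_I}(T)\le e^{T\sup_If_b}E(e^{TW};X\in I).$$

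Combining the last three inequalities,

$$\inf_Jf_b-\sup_If_b\le\frac{\log\{\Lambda(\Lambda+1)\}}{T}\le C\delta_n.$$

Apply this to all pairs at the finest level, where the lengths are below $2n^{-1/4}$. On each such interval, $f_b$ varies by at most $\omega_f(2n^{-1/4})+2Mn^{-1/4}$. This proves (b). ∎

**Proof of Theorem 4.** Let $D=\lceil4/\delta_n\rceil$, and let $H_k$ be the monic Hermite polynomials for a standard normal variable $N$. Gauss quadrature gives a variable $\xi$, supported on the zeros of $H_{D+1}$, whose first $2D+1$ moments equal those of $N$. These zeros are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $1,\sqrt2,\dots,\sqrt D$. Hence $|\xi|\le2\sqrt D$.

Put $\tau=M/(2\sqrt D)$ and

$$\rho_a(\xi)=\sum_{k=0}^D\frac{a^kH_k(\xi)}{k!}.$$

For a polynomial $P$ of degree at most $D$, quadrature and orthogonality give

$$E\{P(\xi)\rho_a(\xi)\}=E\{P(N)e^{aN-a^2/2}\}=EP(N+a)=EP(\xi+a). \tag{A.6}$$

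For $k\le D$ we have $|H_k(\xi)|=|E_N(\xi+\mathrm iN)^k|\le(3\sqrt D)^k$. With $a=f_n(x)/\tau$, this gives

$$|\rho_a(\xi)-1|\le\exp\{6D|f_n(x)|/M\}-1\le\frac{\Lambda-1}{\Lambda+1},$$

if $c$ is small enough and $n$ is large. Thus $\rho_a$ is a positive probability density with respect to the law of $\xi$, and any two such densities have ratio at most $\Lambda$.

Consider two models with $X_1$ uniform and a hidden variable $W=\tau\xi$, so that $|W|\le M$.

- In the first, $\xi$ given $X_1=x$ has density $\rho_{f_n(x)/\tau}$, and $Y=W+\epsilon$.
- In the second, $\xi$ is independent of $X_1$ with its original law, and $Y=f_n(X_1)+W+\epsilon$.

Both satisfy (3). Given $X_1=x$, the two laws of $Y-\epsilon$ are supported on $[-2M,2M]$. By (A.6), their first $D$ moments agree.

If a compactly supported law has moments $m_k$, its convolution with $N(0,\sigma^2)$ has density

$$\sum_{k\ge0}\frac{m_kH_k(y/\sigma)}{\sigma^kk!}$$

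with respect to $N(0,\sigma^2)$. Since $EH_k(N)^2=k!$, the total variation distance between the two laws of $(X_1,Y)$ is at most

$$\sum_{k>D}\frac{(2M/\sigma)^k}{\sqrt{k!}}=\exp\{-(\tfrac12+o(1))D\log D\}=n^{-2+o(1)}.$$

For $n$ observations the distance therefore tends to zero.

It remains to turn $W$ into a function of an observed covariate. For either model, divide $[0,1]$ into $n^3$ equal cells and attach to each an independent copy of $W$. Let $X_2$ be uniform, let $g(X_2)$ be the value attached to its cell, and draw $X_1$ from $p\{\cdot\mid g(X_2)\}$. This defines a prior on $\mathcal Q(0)$ for the first model and on $\mathcal Q(f_n)$ for the second.

With probability at least $1-1/n$, the observed values of $X_2$ occupy distinct cells. Given such values, the pairs $(X_{i1},Y_i)$ under the mixture are independent draws from the corresponding hidden-variable model. The two mixtures are thus at total variation distance $o(1)$, which proves the theorem. ∎

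**Proof of Theorem 5.** There are at most $2n^{1/4}$ cubes $A$, so (A.2) continues to hold.

Under the hypothesis of (a), overlap and $|m|\le M/2$ imply that $|\beta|\le M$ and $|g(Z)|\le M/2$ almost surely. The proof of Lemma 1(a) then applies on each event $\{Z\in A\}$ of positive probability, with $W=g(Z)$. Events of probability zero contribute nothing to the statistic.

For (b), suppose that $b$ is a limit of points of $\mathcal C_n'$ along a subsequence. Put $m_b(x,z)=m(x,z)-bx$, and let $\rho$ be the density of $(X_j,Z)$. The argument leading to (A.4) uses only (A.1) and finiteness of moment generating functions. It therefore gives

$$\int_{J\times A}e^{Tm_b}\rho\le\Lambda\int_{I\times A}e^{Tm_b}\rho$$

for all real $T$, all dyadic cubes $A$, and all dyadic intervals $I,J$ of equal length.

Shrink the dyadic cubes around $(x',z)$ and $(x,z)$. For almost every $(x,x',z)$ and all positive integers $T$, we obtain

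$$e^{Tm_b(x',z)}\rho(x',z)\le\Lambda e^{Tm_b(x,z)}\rho(x,z).$$

Where $Z$ has positive density, overlap gives $0<\rho(x,z)\le\Lambda\rho(x',z)$. Hence

$$m_b(x',z)-m_b(x,z)\le2\log\Lambda/T.$$

Letting $T\to\infty$ shows that $m_b(X_j,Z)$ is almost surely a function of $Z$ alone. Both assertions of (b) now follow from the compactness of $[-M,M]$. ∎
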